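# Fenchel's Duality Theorem for Approximately Semimodular Functions on Finite Distributive Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract** — We consider Fenchel's duality theorem, with real dual variables, for functions that are submodular and supermodular only up to additive errors $\varepsilon$ and $\delta$. For every finite distributive lattice we determine, up to a subpolynomial factor, the least constant $\gamma$ such that the duality gap is at most $\gamma(\varepsilon+\delta)$. It satisfies $(\rho-1)/2\le\gamma\le\rho^{1+o(1)}$, where $\rho$ is the largest depth of a certain kind of binary tree in the partially ordered set representing the lattice. If that set has width $w$, then $\gamma\le w-1$, and this constant is best possible. A separation theorem and a sum rule for subgradients follow.

## 1. Introduction

Let $\mathcal P=(E,\preceq)$ be a nonempty finite poset and let $\mathcal D=\mathcal D(\mathcal P)$ be the lattice of its ideals (down-closed sets). Every finite distributive lattice with more than one element has this form [4]. For $\varepsilon\ge0$ we call $f:\mathcal D\to\mathbb R$ *$\varepsilon$-submodular* if

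$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)+\varepsilon\qquad(A,B\in\mathcal D).$$

We call $g$ *$\delta$-supermodular* if $-g$ is $\delta$-submodular. For $\varepsilon=\delta=0$, Fujishige [9, Theorem 3.4] proved that $\min(f-g)=\max(g^*-f^*)$, where $f^*$ and $g^*$ are the conjugate functions on $\mathbb R^E$. We extend this theorem to arbitrary $\varepsilon$ and $\delta$, with an error term that is nearly optimal for each individual lattice.

A *tree of depth $k$* in $\mathcal P$ is a placement of distinct elements on the $2^k-1$ nodes of a complete binary tree such that, for every node $z$:

* (T1) $z$ is incomparable with each of its descendants;
* (T2) no element of the right subtree of $z$ is $\preceq$ an element of its left subtree.

The *rank* $\rho=\rho(\mathcal P)$ is the largest depth of a tree. Our main result (Theorem 3.2) is

$$0\le\min(f-g)-\max(g^*-f^*)\le 10^4\,\rho\,2^{6\sqrt{\log\rho}}\,(\varepsilon+\delta),\tag{1.1}$$

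where logarithms are to base 2. For no poset can the coefficient of $\varepsilon+\delta$ be replaced by a number smaller than $(\rho-1)/2$. Thus deep trees are essentially the only cause of a large duality gap. We do not know whether the factor $2^{6\sqrt{\log\rho}}$ can be removed in general.

If $\mathcal P$ has $n$ elements and width $w$, then $\rho\le\min\{w,\log(n+1)\}$. The rank can be exponentially smaller than this minimum. An example is the disjoint union of an antichain of $m$ elements and a chain of $2^m$ elements.

The exact duality theorem is closely related to Frank's separation theorem [8]. It has been extended to discrete convex functions [13], [14], and separation has been extended to infinite set algebras [12]. These results assume exact inequalities.

The closest work with additive errors concerns $\mathcal D=2^E$. Ajayi, Lee and Schaefer [1] bounded the difference between the Lovász extension and the convex closure of an increasing function, which yields a duality gap $O(n(\varepsilon+\delta))$. Chierichetti, Dasgupta and Kumar [5] showed that an $\varepsilon$-submodular function is within $O(n^2\varepsilon)$ of a submodular one, and that the distance can be $\Omega(\sqrt n\,\varepsilon)$. So (1.1) cannot be obtained by uniform approximation with exactly semimodular functions. When $f=g$ on $2^E$, the gap is $O(\varepsilon+\delta)$ by the theorem of Kalton and Roberts [10] (see also [7]).

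## 2. Preliminaries

For $X\subseteq E$ we write $\rho(X)$ for the rank of the induced poset, with $\rho(\emptyset)=0$. We write ${\downarrow}X$ and ${\uparrow}X$ for the down-closure and up-closure of $X$. An antichain of $2^k-1$ elements is a tree of depth $k$, so the width satisfies

$$w\le 2^{\rho+1}-2.\tag{2.1}$$

A *family* is a function $\lambda$ from $\mathcal D$ to the nonnegative rationals. Its *members* are the sets of positive weight. Put

$$|\lambda|=\sum_A\lambda(A),\qquad \langle f,\lambda\rangle=\sum_A\lambda(A)f(A),\qquad d(e)=\sum_{A\not\ni e}\lambda(A).$$

We call $d(e)$ the *deficiency* of $e$. Since $e\preceq e'$ implies $d(e)\le d(e')$, some linear extension of $\mathcal P$ has nondecreasing deficiencies. We call such an extension a *deficiency order*. By taking a common denominator we may regard a family as a list of entries of equal weight.

An *uncrossing step* of *cost* $t$, with $t$ rational, removes weight $t$ from each of $A,B$ and adds weight $t$ to each of $A\cap B,A\cup B$. It preserves $|\lambda|$ and $d$. If $f$ is $\varepsilon$-submodular, it increases $\langle f,\lambda\rangle$ by at most $\varepsilon t$. A family is *sorted* if its members form a chain. The following is well known.

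**Proposition 2.1:** Every family $\lambda$ can be sorted by finitely many uncrossing steps, and the result $\lambda^\circ$ is unique. If its members are laid out in increasing order along $(0,|\lambda|]$, with lengths equal to their weights, then the member at position $t$ is $\{e\mid d(e)<t\}$.

(Proof) In a list of equal weights, uncrossing two incomparable entries increases $\sum|A|^2$, so the process terminates. In a sorted family, the members that omit $e$ occupy exactly $(0,d(e)]$. Q.E.D.

In particular, sorting depends only on the lattice operations and commutes with lattice homomorphisms.

Given an ordering $e_1,\dots,e_n$, an *ascent* of $A$ is an index $i$ with $e_i\notin A$ and $e_{i+1}\in A$. The indicator of an ascent at $i$ is a submodular function of $A$. The sets without ascents are the initial segments.

A tree of depth $k\ge1$ has levels $0,\dots,k-1$. It has $2^k$ *slots*, namely the missing children of its bottom nodes, which we number $0,\dots,2^k-1$ from left to right. Let $U_s$ be the set of nodes that are ancestors of some slot $\le s$, and $V_s$ the set of nodes that are ancestors of some slot $\ge s$. By (T1) and (T2),

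$$e\in U_s,\quad e'\in V_s,\quad e\ne e'\quad\Longrightarrow\quad e'\not\preceq e.\tag{2.2}$$

The rank resembles the Littlestone dimension [11], and (a) below is the usual colouring lemma for binary trees.

**Proposition 2.2:**

(a) $\rho(X\cup Y)\le\rho(X)+\rho(Y)$.

(b) If $M$ is a set of nodes of a tree, then $\sum_{e\in M}2^{-\mathrm{level}(e)}\le2\rho(M)$.

(c) Let $T$ be a tree of depth $k\ge1$, and let $Y_0,\dots,Y_{2^k-1}$ be trees of depth $m$ that follow one another in some linear extension. If each $Y_s$ is disjoint from ${\downarrow}U_s\cup{\uparrow}V_s$, then $\rho(\mathcal P)\ge k+m$.

(Proof) (a) We show by induction on $a+b$ that a tree of depth $a+b+1$ in $X\cup Y$ contains a tree of depth $a+1$ in $X$ or one of depth $b+1$ in $Y$. By symmetry suppose that the root is in $X$. If $a=0$, we are done. Otherwise apply induction to both subtrees. Either one of them contains the required tree in $Y$, or both contain trees of depth $a$ in $X$, which we join at the root.

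(b) Use induction on the depth. Let $z$ be the root and let $M_0,M_1$ be the parts of $M$ in the two subtrees. The sum is at most $[z\in M]+\rho(M_0)+\rho(M_1)$, where $[\,\cdot\,]$ denotes an indicator. If $z\notin M$ or the two ranks differ, this is at most twice the larger rank. Otherwise $\rho(M)\ge\rho(M_0)+1$, which also suffices.

(c) Attach $Y_s$ at slot $s$. The ancestors of this slot lie in $U_s\cap V_s$, which gives (T1). The disjointness assumption gives (T2) between $Y_s$ and the other nodes of $T$. The linear extension gives (T2) between different $Y_s$. Q.E.D.

## 3. Conjugate Functions and Fenchel's Duality Theorem

For $x\in\mathbb R^E$ put $x(A)=\sum_{e\in A}x(e)$. Following [9], define

$$f^*(x)=\max_{A\in\mathcal D}\{x(A)-f(A)\},\qquad g^*(x)=\min_{A\in\mathcal D}\{x(A)-g(A)\}.$$

We do not require $f(\emptyset)=g(\emptyset)=0$. Put

$$\operatorname{gap}(f,g)=\min_{A\in\mathcal D}\{f(A)-g(A)\}-\max_{x\in\mathbb R^E}\{g^*(x)-f^*(x)\}.$$

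The definitions give $\operatorname{gap}(f,g)\ge0$. Let $\gamma(\mathcal D)$ be the least constant such that

$$\operatorname{gap}(f,g)\le\gamma(\mathcal D)(\varepsilon+\delta)\tag{3.1}$$

for all $\varepsilon,\delta\ge0$, all $\varepsilon$-submodular $f$ and all $\delta$-supermodular $g$ on $\mathcal D$.

**Lemma 3.1:** We have

$$\gamma(\mathcal D)=\sup\{\langle f,\lambda^\circ\rangle-\langle f,\lambda\rangle\mid f\text{ is 1-submodular},\ |\lambda|=1\}.\tag{3.2}$$

The same constant results if (3.1) is required only for $\delta=0$.

(Proof) Denote the supremum by $\kappa$. It is finite by Lemma 5.1(c) below. By linear programming duality, the maximum of $g^*-f^*$ is attained and equals

$$\min\{\langle f,\lambda\rangle-\langle g,\mu\rangle\mid |\lambda|=|\mu|=1,\ \lambda\text{ and }\mu\text{ have equal deficiencies}\}.\tag{3.3}$$

Rational weights suffice because the feasible polytope has rational vertices. For an optimal pair we have $\lambda^\circ=\mu^\circ$. Hence

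$$\langle f,\lambda\rangle-\langle g,\mu\rangle\ge\langle f-g,\lambda^\circ\rangle-\kappa(\varepsilon+\delta)\ge\min(f-g)-\kappa(\varepsilon+\delta),$$

so $\gamma(\mathcal D)\le\kappa$.

Conversely, take $f$ and $\lambda$ as in (3.2) and fix a deficiency order. Choose $y\in\mathbb R^E$ such that $f(\emptyset)+y(A)=f(A)$ for every initial segment $A$. Put

$$g(A)=f(\emptyset)+y(A)-K\cdot(\text{number of ascents of }A).$$

Then $g$ is supermodular. For large $K$ we have $g\le f$, with equality on initial segments. These include all members of $\lambda^\circ$. Thus $\min(f-g)=0$, and taking $\mu=\lambda^\circ$ in (3.3) gives $\operatorname{gap}(f,g)\ge\langle f,\lambda^\circ\rangle-\langle f,\lambda\rangle$. Q.E.D.

We now state the duality theorem.

**Theorem 3.2:** For every nonempty finite poset $\mathcal P$ of rank $\rho$, the best constant in (3.1) satisfies

$$\frac{\rho-1}{2}\ \le\ \gamma(\mathcal D(\mathcal P))\ \le\ \min\left\{50\rho^2,\ 10^4\rho\,2^{6\sqrt{\log\rho}}\right\}.\tag{3.4}$$

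In two situations we can be more precise.

**Theorem 3.3:**

(a) The supremum of $\gamma(\mathcal D(\mathcal P))$ over finite posets of width $w$ is exactly $w-1$.

(b) If $\mathcal D(\mathcal P)$ is a product of chains, then $\gamma(\mathcal D(\mathcal P))\le7\rho+3$.

The lower bounds are proved in Section 4 and the upper bounds in Section 5.

## 4. Lower Bounds on the Duality Gap

By (3.2), $\gamma$ is an invariant of abstract finite distributive lattices. It is zero for the one-element lattice.

**Lemma 4.1:** If $\mathcal D'$ is a sublattice of $\mathcal D$, or the lattice of ideals of an induced subposet $Q$ of $\mathcal P$, then $\gamma(\mathcal D')\le\gamma(\mathcal D)$.

(Proof) Let $f'$ be 1-submodular on $\mathcal D'$. In the first case put

$$f(A)=\min_{B\in\mathcal D'}\{f'(B)+K|A\triangle B|\}.$$

For large $K$ this extends $f'$. It is 1-submodular because, element by element,

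$$|(A\cup A')\triangle(B\cup B')|+|(A\cap A')\triangle(B\cap B')|\le|A\triangle B|+|A'\triangle B'|.$$

In the second case put $f(A)=f'(A\cap Q)$, and lift each member $B$ of a family to ${\downarrow}B$. In both cases apply (3.2). Q.E.D.

For a lattice $\mathcal L$ and an integer $q\ge2$, place $q$ disjoint copies of $\mathcal L$ one above another. Let $\mathcal L^{(q)}$ be the product of the resulting lattice with the chain $\{0,\dots,q-1\}$. We write its elements as $(i,a,v)$, where $0\le i,v<q$ and $a$ lies in the $i$-th copy.

**Lemma 4.2:** $\gamma(\mathcal L^{(q)})\ge\gamma(\mathcal L)+1-1/q$.

(Proof) Let $f$ be 1-submodular on $\mathcal L$, and put $F(i,a,v)=f(a)-[v>i]$. Uncross $(i,a,v)$ and $(i',a',v')$, where $i\le i'$.

If $i=i'$, the sum of the indicator terms is unchanged, so the sum of the values of $F$ increases by at most 1. If $i<i'$, the terms involving $f$ are unchanged. Then nothing changes unless $v>v'$, in which case the increase is

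$$[v>i]+[v'>i']-[v'>i]-[v>i']\le1.$$

Hence $F$ is 1-submodular.

Given a family $\lambda$ on $\mathcal L$ with $|\lambda|=1$, let $\nu$ give weight $\lambda(a)/q$ to each $(i,a,i+1\bmod q)$. Sorting commutes with the two projections of the product, and a sorted family is determined by its projections. Therefore $\nu^\circ$ gives weight $\lambda^\circ(a)/q$ to $(i,a,i)$. It follows that

$$\langle F,\nu^\circ\rangle-\langle F,\nu\rangle=\langle f,\lambda^\circ\rangle-\langle f,\lambda\rangle+1-1/q.$$

Q.E.D.

Let $\mathcal L_{q,0}$ be the one-element lattice and $\mathcal L_{q,k+1}=\mathcal L_{q,k}^{(q)}$. Then

$$\gamma(\mathcal L_{q,k})\ge k(1-1/q).\tag{4.1}$$

(Proof of the lower bound in Theorem 3.2) We show that the ideals of a tree $T$ of depth $k$, in the order induced by $\mathcal P$, include a sublattice $\mathcal L(T)\cong\mathcal L_{2,k-1}$ of nonempty sets.

For $k=1$ take $\{T\}$. Otherwise let $T$ have root $z$, left subtree $T_0$ and right subtree $T_1$. Take the sets $A\in\mathcal L(T_0)$ and the sets $T_0\cup A'$ with $A'\in\mathcal L(T_1)$, each with or without $z$. They are ideals by (T1) and (T2). Since $A\subsetneq T_0\cup A'$, they form a copy of $\mathcal L_{2,k-2}^{(2)}$. Lemma 4.1 and (4.1) now give $\gamma\ge(\rho-1)/2$. Q.E.D.

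(Proof of the lower bound in Theorem 3.3(a)) The poset representing $\mathcal L_{q,k+1}$ is a disjoint union of two parts. One is a chain of $q-1$ elements. The other is the ordinal sum of $q$ copies of the poset representing $\mathcal L_{q,k}$, separated by single elements. Hence, for $k\ge1$, the poset representing $\mathcal L_{q,k}$ has width $k+1$. Put $k=w-1$ and let $q\to\infty$ in (4.1). Q.E.D.

## 5. Upper Bounds on the Duality Gap

Call a poset *$c$-sortable* if every family $\lambda$ of its ideals can be sorted at total cost at most $c|\lambda|$. By (3.2) this implies $\gamma\le c$.

A family is *sorted on* $Q\subseteq E$ if the traces $A\cap Q$ of its members form a chain. Further uncrossing preserves this property. Steps on traces lift to steps on members. Thus, if the induced poset $Q$ is $c$-sortable, any family $\lambda$ can be sorted on $Q$ at cost at most $c|\lambda|$.

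### 5.1 Rules for Sorting

Part (a) of the next lemma is selection sort. Part (c) is a weighted analogue of the sorting networks of [2]. Its proof uses Arıkan's polarization process [3] and a contraction estimate that is standard for polar codes.

**Lemma 5.1:**

(a) A family $\lambda$ that is sorted on $X$ and on $Y$ can be sorted on $X\cup Y$ at cost at most $|\lambda|$.

(b) An ordinal sum of $c$-sortable posets is $c$-sortable.

(c) A poset with $n\ge1$ elements is $(3\log n)$-sortable.

(Proof) (a) Regard $\lambda$ as a list of equal weights. Choose an entry with the least trace on $X$ and an entry with the least trace on $Y$, and uncross them if they differ. The trace of their intersection on $X\cup Y$ is contained in every other trace. Set this entry aside and repeat. We use at most one step per entry.

(b) Every ideal consists of some initial summands and an ideal of the next summand. Group the members according to this next summand and sort each group.

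(c) Assume $n\ge2$ and $|\lambda|=1$, and fix a deficiency order. We keep the family divided into classes, starting with one class.

In each round, do the following in every class. If the class has weight $W$ and normalized distribution $\mu$, uncross weight $W\mu(A)\mu(B)/2$ for each ordered pair $(A,B)$. The intersections form one new class and the unions form another, each of weight $W/2$. The total cost of a round is $1/2$.

An element of frequency $p$ in a class has frequencies $p^2$ and $2p-p^2$ in the two new classes. Both maps are increasing on $[0,1]$. So in every class the frequencies $p_i$ of the elements $e_i$ satisfy $p_1\ge\dots\ge p_n$. Put $h(p)=\sqrt{p(1-p)}$. The Cauchy–Schwarz inequality gives

$$h(p^2)+h(2p-p^2)=h(p)\left(\sqrt{p(1+p)}+\sqrt{(1-p)(2-p)}\right)\le\sqrt3\,h(p).$$

The fraction of a class with an ascent at $i$ is at most $\min\{1-p_i,p_{i+1}\}\le h(p_i)$. Note that $(\sqrt3/2)^5<1/2$. After $m=\lfloor5\log n\rfloor$ rounds, the weighted number of ascents is therefore at most

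$$\frac{n-1}{2}\left(\frac{\sqrt3}{2}\right)^m\le\frac{n-1}{\sqrt3\,n}\le\frac12\log n.$$

Now regard the family as a list of equal weights. If an entry has an ascent at $i$, another entry contains $e_i$ but not $e_{i+1}$, because $d(e_i)\le d(e_{i+1})$. Uncrossing these two removes an ascent at $i$ and does not increase the number at any other index. So all ascents can be removed at further cost at most $\frac12\log n$. The total cost is at most $3\log n$. Q.E.D.

(Proof of the upper bounds in Theorem 3.3) By Dilworth's theorem [6], a poset of width $w$ is a union of $w$ chains. Every family is sorted on each of these chains, so Lemma 5.1(a) gives $\gamma\le w-1$.

In case (b), $\mathcal P$ is a disjoint union of mutually incomparable chains. At most $\rho$ of them have $2^\rho$ or more elements. Otherwise, using one chain for each level, in increasing order from left to right, we would obtain a tree of depth $\rho+1$. By (2.1), the remaining chains have fewer than $2^{2\rho+1}$ elements in all. Lemma 5.1(a) and (c) give $\gamma\le\rho+3(2\rho+1)$. Q.E.D.

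**Lemma 5.2:** Let $\lambda$ be a family on a poset of width at most $w$, and let $R$ be a positive integer. Let $Q\subseteq E$ be partitioned into $c$-sortable sets $B_1,\dots,B_m$, possibly empty, that follow one another in a deficiency order. Suppose that $e\prec e'$ whenever $e\in B_i$, $e'\in B_{i'}$ and $i'-i>R$. Then $\lambda$ can be sorted on $Q$ at cost at most

$$\bigl(c+6\log(2wR)+1\bigr)|\lambda|.$$

(Proof) Let $Q'$ consist of the minimal and the maximal elements of every $B_i$. Divide the indices into consecutive groups of $R$, the last possibly shorter. Each group contributes at most $2wR$ elements to $Q'$. The contributions of the odd groups form an ordinal sum, as do those of the even groups. By Lemma 5.1 we can sort on $Q'$ at cost at most $(6\log(2wR)+1)|\lambda|$.

Suppose that a member $A$ now meets $B_{i'}$. Then it contains a minimal element of $B_{i'}$. By Proposition 2.1 applied to $Q'$, it contains the maximal elements of each $B_i$ with $i<i'$, and hence all of $B_i$. Thus all traces on $Q$ are ideals of the ordinal sum of the $B_i$. Apply Lemma 5.1(b). Q.E.D.

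### 5.2 Decomposition of Posets of Bounded Rank

Fix integers $r\ge2$ and $j\ge1$ with $r\ge4j-3$. Call a set *good* if it can be partitioned into two sets, possibly empty, whose ranks $a,b$ satisfy

$$a+b\le r,\qquad a\le r-j,\qquad b\le r-j.\tag{5.1}$$

Singletons are good, and so are subsets of good sets. The next theorem is the main step. After a set of small rank is removed, incomparable elements occur only in nearby good intervals.

**Theorem 5.3:** Let $\rho(\mathcal P)\le r$ and fix a linear extension. There are a partition of $E$ into consecutive good intervals $B_1,\dots,B_m$ and a set $Z\subseteq E$ such that:

(i) $\rho(Z)\le48(j-1)$;

(ii) $e\prec e'$ whenever $e\in B_i\setminus Z$, $e'\in B_{i'}\setminus Z$ and $i'-i>24(r+2)4^r$.

(Proof) Choose each $B_i$ in turn as the longest good initial interval of what remains. If $m=1$, take $Z=\emptyset$. Otherwise put $N=\lfloor m/2\rfloor$ and $J_i=B_{2i-1}\cup B_{2i}$ for $1\le i\le N$, adding $B_m$ to $J_N$ if $m$ is odd. No $J_i$ is good. In particular,

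$$\rho(J_i)\ge r-j+1.\tag{5.2}$$

Put $\Lambda=(r+2)2^r$, $\Delta=2^r\Lambda$ and $H=3\Delta$.

*Step 1: Every ideal has a threshold.* For an ideal $A$ put $a_i=\rho(J_i\setminus A)$ and $b_i=\rho(J_i\cap A)$. Let $\alpha(A)$ be the least $i$ with $a_i\ge j$, or $N+1$ if there is none. Then $\alpha$ is nondecreasing with respect to inclusion. We claim that, for $1\le i\le N$,

$$\rho(J_i\setminus A)<j\ \text{ if }i<\alpha(A),\qquad \rho(J_i\cap A)<j\ \text{ if }i\ge\alpha(A)+\Lambda.\tag{5.3}$$

The first assertion holds by definition. For the second, note that if $i<i'$, then every element of $J_i\setminus A$ is incomparable with every element of $J_{i'}\cap A$. Indeed, one relation is excluded because $A$ is an ideal, and the other by the linear extension. Proposition 2.2(c) therefore gives the following.

$(*)$ If $a+b>r$, then no index with $a_i\ge a$ is followed by $2^r$ indices with $b_i\ge b$. Likewise, no index with $b_i\ge b$ is preceded by $2^r$ indices with $a_i\ge a$.

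For each $a\in\{1,\dots,r\}$, it follows that at most $2^r$ indices have $a_i=a$ and $b_i>r-a$. So at most $r2^r$ indices have $a_i+b_i>r$. Also, fewer than $2^r$ indices after $\alpha(A)$ have $b_i>r-j$. Every other index after $\alpha(A)$ has $a_i>r-j$, since $J_i$ is not good.

Consequently, any index $i\ge\alpha(A)+\Lambda$ is preceded by at least

$$(\Lambda-1)-r2^r-(2^r-1)=2^r$$

indices $i'$ with $a_{i'}\ge r-j+1$. By $(*)$ we get $b_i<j$. This proves (5.3).

*Step 2: The threshold nearly preserves unions and intersections.* For ideals $A,B$ we claim that

$$\begin{aligned}\alpha(A\cup B)&\le\max\{\alpha(A),\alpha(B)\}+\Lambda,\\ \alpha(A\cap B)&\ge\min\{\alpha(A),\alpha(B)\}-\Lambda.\end{aligned}\tag{5.4}$$

By (5.2) and Proposition 2.2(a), deleting two sets of rank less than $j$ from $J_i$ leaves a set of rank at least

$$r-3j+3\ge j.\tag{5.5}$$

Put $i=\max\{\alpha(A),\alpha(B)\}+\Lambda$. If $i>N$, the first inequality is trivial. Otherwise (5.3) and (5.5) give $\rho(J_i\setminus(A\cup B))\ge j$, so $\alpha(A\cup B)\le i$.

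Next put $i=\min\{\alpha(A),\alpha(B)\}-1$. If $i=0$, the second inequality is trivial. Otherwise (5.3) and (5.5) give $\rho(J_i\cap A\cap B)\ge j$. Applying (5.3) to $A\cap B$ gives $i<\alpha(A\cap B)+\Lambda$. This proves (5.4).

*Step 3: Definition of $Z$ and proof of (ii).* For $e\in E$ put

$$l(e)=\alpha({\downarrow}e),\qquad u(e)=\alpha(E\setminus{\uparrow}e).$$

If $e'\not\preceq e$, then ${\downarrow}e\subseteq E\setminus{\uparrow}e'$. Hence

$$e'\not\preceq e\quad\Longrightarrow\quad l(e)\le u(e').\tag{5.6}$$

If $e\in J_i$, then ${\downarrow}e$ misses all later intervals and ${\uparrow}e$ misses all earlier ones. Each $J_{i'}$ has rank at least $j$ by (5.2), so

$$l(e)\le i+1,\qquad u(e)\ge i.\tag{5.7}$$

Put $\bar l(e)=\lfloor l(e)/H\rfloor$ and $\bar u(e)=\lfloor u(e)/H\rfloor$, and define

$$Z=\{e\in E\mid \bar u(e)-\bar l(e)\ge2\}.$$

Outside $Z$ we have $u(e)\le l(e)+2H-1$. Suppose that $e\in J_i\setminus Z$, $e'\in J_{i'}\setminus Z$ and $e\not\preceq e'$. By (5.6) and (5.7),

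$$i'\le u(e')\le l(e')+2H-1\le u(e)+2H-1\le i+4H-1.$$

The indices of the good intervals containing $e'$ and $e$ thus differ by at most $2(4H-1)+2=24(r+2)4^r$. This proves (ii).

*Step 4: Trees with a margin are shallow.* Say that a set $M\subseteq E$ *has a margin* if

$$l(e)+H\le u(e')\quad\text{for all }e,e'\in M\text{ with }e=e'\text{ or }e'\not\preceq e.\tag{5.8}$$

We claim that such a set has rank at most $3j-3$.

Let $T\subseteq M$ be a tree of depth $k$, where $1\le k\le r$. For each slot $s$ put

$$i_s=\max_{e\in U_s}l(e)+\Delta+s.$$

The sets $U_s$ increase with $s$, so the $i_s$ strictly increase. Since $s<2^r\le\Delta$, (2.2) and (5.8) give

$$\max_{e\in U_s}l(e)+\Delta\ \le\ i_s\ \le\ \min_{e\in V_s}u(e)-\Delta.$$

In particular, $1\le i_s\le N$. Both $U_s$ and $V_s$ have fewer than $2^r$ elements. Repeated use of (5.4) therefore yields

$$\alpha({\downarrow}U_s)+\Lambda\ \le\ i_s\ <\ \alpha(E\setminus{\uparrow}V_s).$$

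By (5.3), both $J_{i_s}\cap{\downarrow}U_s$ and $J_{i_s}\cap{\uparrow}V_s$ have rank less than $j$. By (5.5), the rest of $J_{i_s}$ contains a tree $Y_s$ of depth $r-3j+3$. Proposition 2.2(c) now gives $k+r-3j+3\le r$, as claimed.

*Step 5: Proof of (i).* Let $T\subseteq Z$ be a tree of depth $k$. Form a random set $\Omega$ by including each integer independently with probability $1/2$. Put

$$M=\{e\in T\mid \bar l(e)\notin\Omega,\ \ \bar u(e)\in\Omega,\ \ \bar u(e)-1\in\Omega\}.$$

For $e\in Z$ these three integers are distinct, so each node belongs to $M$ with probability $1/8$.

Let $e,e'\in M$ with $e=e'$ or $e'\not\preceq e$. Then $\bar l(e)\le\bar u(e')$, by the definition of $Z$ or by (5.6). By the definition of $M$, the integer $\bar l(e)$ equals neither $\bar u(e')$ nor $\bar u(e')-1$. Thus $\bar u(e')-\bar l(e)\ge2$, which implies $u(e')-l(e)>H$. So $M$ always has a margin.

By Step 4 and Proposition 2.2(b),

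$$\sum_{e\in M}2^{-\mathrm{level}(e)}\le6(j-1).$$

The expectation of the left side is $k/8$. Hence $k\le48(j-1)$. Q.E.D.

### 5.3 Proof of the Upper Bound in Theorem 3.2

Let $C(r)$ be the infimum of the numbers $c\ge0$ such that every poset of rank at most $r$ is $c$-sortable. Posets of width $w$ are $(w-1)$-sortable, as shown in Section 5.1. So (2.1) shows that $C(r)$ is finite and $C(1)\le1$. Also $C(0)=0$.

**Lemma 5.4:** For $r\ge2$, $j\ge1$ and $r\ge4j-3$,

$$C(r)\le C(48(j-1))+\max\{C(a)+C(b)\}+50r,\tag{5.9}$$

where the maximum is over nonnegative integers $a,b$ satisfying (5.1).

(Proof) Take a family of weight 1 on a poset of rank at most $r$, and apply Theorem 5.3 to a deficiency order. Uncrossing preserves deficiencies, so this order remains a deficiency order throughout. We suppress the arbitrarily small slack in the infima.

By Lemma 5.1(a), every good set is $c$-sortable with $c=\max\{C(a)+C(b)\}+1$. Apply Lemma 5.2 to the sets $B_i\setminus Z$ with $R=24(r+2)4^r$. By (2.1), $\log(2wR)\le4r+7$. So the family can be sorted on $E\setminus Z$ at cost at most $c+24r+43$.

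Next sort on $Z$ at cost at most $C(48(j-1))$. Finish by Lemma 5.1(a) at cost at most 1. Since $24r+45\le50r$, we obtain (5.9). Q.E.D.

First take $j=1$. Then (5.1) gives $a^2+b^2\le r(r-1)$. Induction using (5.9) yields

$$C(r)\le50r^2.\tag{5.10}$$

Now fix $\eta>0$, and put $\theta=1/(48\cdot98^{1/\eta})$ and $K=200/\theta$. We show by induction that

$$C(r)\le Kr^{1+\eta}.\tag{5.11}$$

If $\theta r<1$, this follows from (5.10). Otherwise take $j=\lfloor\theta r\rfloor$. Then $j\ge\theta r/2$, $48j<r$ and $(48j)^\eta\le r^\eta/98$. By convexity, (5.1) implies

$$a^{1+\eta}+b^{1+\eta}\le(r-j)^{1+\eta}+j^{1+\eta}.$$

Hence (5.9) gives

$$\begin{aligned}C(r)&\le K\left((r-j)r^\eta+49j(48j)^\eta\right)+50r\\&\le Kr^{1+\eta}-\tfrac12Kjr^\eta+50r\\&\le Kr^{1+\eta},\end{aligned}$$

because $Kj/2\ge50r$. This proves (5.11).

For $r\ge2$ choose $\eta=\sqrt{\log98/\log r}$. Then

$$C(r)\le9600\,r\,2^{2\sqrt{\log98\,\log r}}\le10^4r\,2^{6\sqrt{\log r}}.$$

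The last bound also holds for $r=1$. Since $\gamma(\mathcal D(\mathcal P))\le C(\rho)$, Theorem 3.2 follows. Q.E.D.

## 6. Separation and Subgradients

In this section $\gamma=\gamma(\mathcal D)$, so all the bounds of Section 3 apply.

**Corollary 6.1:** Let $f$ be $\varepsilon$-submodular and $g$ be $\delta$-supermodular on $\mathcal D$, with $g\le f$. Then there are $x\in\mathbb R^E$ and $\beta\in\mathbb R$ such that

$$g(A)-\gamma(\varepsilon+\delta)\le\beta+x(A)\le f(A)\qquad(A\in\mathcal D).$$

(Proof) Take a maximizer $x$ of $g^*-f^*$ and put $\beta=-f^*(x)$. The right inequality follows from the definition of $f^*$. The left follows from $x(A)\ge g(A)+g^*(x)$ and (3.1). Q.E.D.

For $\tau\ge0$, let $\partial_\tau f(A)$ be the set of $x\in\mathbb R^E$ such that

$$f(B)-f(A)\ge x(B)-x(A)-\tau\qquad(B\in\mathcal D).$$

**Corollary 6.2:** Let $f_i$ be $\varepsilon_i$-submodular on $\mathcal D$ for $i=1,2$, and let $x\in\partial_0(f_1+f_2)(A)$. Then $x=x_1+x_2$ with $x_i\in\partial_{\tau_i}f_i(A)$, where $\tau_1+\tau_2\le\gamma(\varepsilon_1+\varepsilon_2)$.

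(Proof) Put $g=x-f_2$, so that $A$ minimizes $f_1-g$. Let $x_1$ maximize $g^*-f_1^*$ and put $x_2=x-x_1$. Then $g^*(x_1)=-f_2^*(x_2)$. Put $\tau_i=f_i(A)+f_i^*(x_i)-x_i(A)\ge0$. We have $x_i\in\partial_{\tau_i}f_i(A)$ and $\tau_1+\tau_2=\operatorname{gap}(f_1,g)$. Apply (3.1). Q.E.D.

## 7. Concluding Remarks

Theorem 3.2 shows that $\log\gamma/\log\rho\to1$ as $\rho\to\infty$, uniformly over finite distributive lattices. It leaves open whether $\gamma=O(\rho)$ always holds, as it does for products of chains. We have not tried to optimize the numerical constants, and we make no claim about computing the dual vector efficiently.

Real dual variables are necessary. On $2^E$, the function $f=g=\lfloor|A|/2\rfloor$ is both 1-submodular and 1-supermodular. For integral $x$, the oscillation of $x(A)-|A|/2$ is $\sum_e|x(e)-\tfrac12|\ge n/2$. Hence $g^*(x)-f^*(x)\le-(n-1)/2$, although $\min(f-g)=0$ and $\rho\le\log(n+1)$.
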